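# How Far Can Separate Context Tables Be Trusted? Safe Predictor Selection with a Logarithmic Discount

Claude

*Autonomous unpublished manuscript*

***Abstract*—A system that selects among $K$ base predictors using a $D$-dimensional context can avoid the curse of dimensionality by keeping one reward table per dimension. These tables hide all interactions, and the obvious ways of combining them can do worse than ignoring the context. We ask how much of their combined promise can be collected safely. For independent dimensions, we give a rule that earns, up to $\epsilon$, the optimal reward of the additive model with all context effects divided by $\ln(K/\epsilon)$. This holds for every $D$, every table size and all hidden interactions. For fixed $K$ the discount is asymptotically optimal, including its constant. For dependence of degree $\gamma$, the optimal discount has the order of the smaller of $D$ and the logarithmic mean of $\ln(K/\epsilon)$ and $\gamma\ln(1/\epsilon)$. For predictors of equal average quality, we determine up to constants the fraction of the gain that a safe rule can keep. Finally, for independent dimensions, a discount $O(\ln(K/\epsilon))$ suffices for tables over sets of $k$ dimensions, uniformly in $k$.**

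## I. Introduction

The best traffic predictor depends on the hour, the location, the weather and many other features. Xu, Deng, Demiryurek, Shahabi and van der Schaar [1] learn this dependence online by partitioning the context space. Their regret bound approaches linear growth as the number $D$ of features increases. For large $D$ they therefore maintain a separate partition for each dimension, with its own counters and reward estimates. We call this record the *table* of the dimension.

Two uses of the tables are proposed in [1, Sec. V]. The first follows the highest estimate among all current cells and comes with no guarantee. We will see that it can lose to a system that ignores the context. The second keeps only the most relevant dimension. This is safe, but it wastes most of the gain when many dimensions each contribute a little. One could instead add up the effects shown in the tables. That is optimal if the rewards are additive and the dimensions independent, but it too is unsafe.

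This leads to our question: *can separate tables be combined so that the gains of many dimensions accumulate, whatever the hidden interactions are, and what does this safety cost?*

We show that they can, and that under independence the cost is a logarithmic discount that does not involve $D$. Our rule shrinks the table effects by a factor $\Lambda$ and computes the greedy policy of the resulting additive model. It then replaces that policy by its own additive part, shrunk by the same factor. The reward of an additive policy is determined by the tables, so interactions cannot affect it. The difficulty is that the additive part may assign negative probabilities. We determine how much shrinking makes them negligible, and prove that no other rule can manage with substantially less.

Section II discusses earlier work and Section III states the problem. Section IV gives the rule and the matching bounds. Section V treats higher-order tables and online estimation. Section VI concludes.

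## II. Related Work

### A. Relevant contexts in online learning

Following the highest estimate across dimensions also appears in [2]. Other work learns the best single variable [3], or assumes that each reward depends on a few coordinates [4], [5]. We allow every dimension to matter and place no restriction on interactions.

### B. Decisions from marginal information

When the correlation between information sources is arbitrary, de Oliveira, Ishii and Lin [6] show that one source is robustly optimal for two states and two actions. Arieli et al. [7] prove optimality of following a random source in a related model. Our results exhibit this behavior at the extreme $\gamma=D$ and quantify its disappearance as dependence weakens. He, Sandomirskiy and Tamuz [8] study which posteriors independent signals can induce.

Minimax classifiers for given low-order marginals are computed or approximated in [9], [10]. Our question is different: we ask how large the guaranteed reward must be, relative to what the marginals suggest. We know of no earlier sharp answer.

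### C. Analysis on product spaces

Our use of entropy subadditivity follows the proof of Chang's inequality in [11]. Lemma 3 is a one-sided inequality for two events, in the spirit of reverse hypercontractivity [12]. For $K=2$, the achievable order in Theorem 3 can also be derived from Kwapień's bound on Hoeffding projections [13]. Applying that bound to each predictor separately loses a factor of $K$.

The proof of Theorem 4 borrows two ideas from [14], [15]: decomposition into dense pieces, and positivity from decaying coefficients. Lemma 6 is a version of the level inequality of Keller, Lifshitz and Marcus [16]. We prove the form we need by iterating a Rosenthal inequality, as in [17]. For fair bits, the conclusion of Lemma 7 follows from classical hypercontractivity. Here it must hold with no dependence on the number or the probabilities of the cells.

## III. Problem Formulation

### A. Problem setting

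Dimension $d$ takes values in a finite set $\Theta_d$ of cells, and $\Theta=\prod_{d=1}^D\Theta_d$. An *environment* consists of a context law $P$ and expected rewards $\mu:\Theta\to[0,1]^K$, where $K\ge2$. Its tables are the marginals $P_d$, taken to have full support, and the functions
$$m_d(\theta_d)=E[\mu(\theta)\mid\theta_d].$$
Write $\bar r=E\mu$. Let $P_\times$ be the product of the marginals and $E_\times$ its expectation.

A *table rule* maps the tables to a policy $\psi$, which assigns to each context a distribution over predictors. Its reward is $R=E\langle\psi,\mu\rangle$. The best context-free reward is $R_0=\max_f\bar r_f$, and the oracle reward is $V=E\max_f\mu_f$. A rule is *$\epsilon$-safe* on a class of environments if $R\ge R_0-\epsilon$ throughout the class.

For an integer $1\le\gamma\le D$, call $P$ *$\gamma$-dependent* if
$$\sum_d \mathrm{KL}(Q_d\|P_d)\le\gamma\,\mathrm{KL}(Q\|P)\quad\text{for every law }Q.\tag{1}$$
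Independent dimensions satisfy (1) with $\gamma=1$. By data processing, (1) also holds whenever the dimensions can be split into $\gamma$ groups, each consisting of mutually independent coordinates. In particular, every law is $D$-dependent. The rule knows $\gamma$ but not the groups.

### B. Why the obvious rules are unsafe

Let $\theta_1,\theta_2$ be independent fair signs, let $0<a<1/8$, and set
$$\mu_1=\tfrac12-\tfrac a2,\qquad \mu_2=\tfrac12+a(\theta_1+\theta_2)+(\tfrac12-2a)\theta_1\theta_2 .$$
The tables of predictor 2 are $\frac12+a\theta_d$. The rule $\arg\max_f\max_d m_{d,f}(\theta_d)$ of [1, Eq. (26)] selects predictor 2 unless both signs are negative. Adding the table effects gives the same policy. Its reward is $3/8+7a/8$, whereas $R_0=1/2$.

### C. Performance metric

For a *discount* $\Lambda\ge1$, define
$$\mu^\Lambda(\theta)=\bar r+\frac1\Lambda\sum_d\big(m_d(\theta_d)-\bar r\big),\qquad V_\Lambda=E_\times\max_f\mu^\Lambda_f .\tag{2}$$
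The benchmark $V_\Lambda$ is determined by the tables, and Jensen's inequality gives $V_\Lambda\ge R_0$. If the dimensions are independent and $\mu$ is *additive*, meaning a sum of functions of one coordinate, then $V_1=V$. If the predictors are *tied*, meaning that all $\bar r_f$ are equal, then $V_\Lambda-R_0=(V_1-R_0)/\Lambda$.

The *critical discount* $\Lambda^*(\epsilon,K,D,\gamma)$ is the infimum of those $\Lambda\ge1$ for which some table rule earns $R\ge V_\Lambda-\epsilon$ in every $\gamma$-dependent environment. Any such rule is $\epsilon$-safe.

Throughout, $\lambda=\ln(1/\epsilon)$ and $\kappa=\ln(K/\epsilon)$. The *logarithmic mean* is
$$\mathcal L(a,b)=\int_0^1a^tb^{1-t}\,dt=\frac{a-b}{\ln a-\ln b}.$$
It is homogeneous, nondecreasing and concave, and lies between $\sqrt{ab}$ and $(a+b)/2$.

## IV. Safe Predictor Selection

### A. Algorithm description

Let $e_f$ be the $f$-th unit vector, and let $x^+$ and $x^-$ be the positive and negative parts of $x$.

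**Algorithm** Project-and-Shrink, with discount $\Lambda$

1. Define $\pi(\theta)=e_f$, where $f$ is the first maximizer of $\mu^\Lambda_f(\theta)$.
2. Compute $q=E_\times\pi$ and $\pi_d(\theta_d)=E_\times[\pi\mid\theta_d]$ for each $d$.
3. For a request with context $\theta$, form
$$h(\theta)=q+\frac1\Lambda\sum_d\big(\pi_d(\theta_d)-q\big).\tag{3}$$
4. Draw the predictor from $\psi=h^+/\|h^+\|_1$.

The entries of $h$ sum to one, so step 4 is well defined. Steps 1 and 2 use only the tables. Once the functions $\pi_d$ are stored, a request takes $O(DK)$ operations.

### B. Reward analysis

We first reduce the analysis to the negative mass of $h$.

**Lemma 1.** *For any policy $\pi$ and any environment, the function (3) satisfies*
$$E\langle h,\mu\rangle=E_\times\langle\pi,\mu^\Lambda\rangle,\qquad |\langle h-\psi,\mu\rangle|\le\|h^-\|_1 .$$
*Hence Project-and-Shrink has $|R-V_\Lambda|\le E\|h^-\|_1$.*

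*Proof.* Conditioning the $d$-th summand on $\theta_d$ shows that both sides of the identity equal
$$\langle q,\bar r\rangle+\Lambda^{-1}\sum_dE\langle\pi_d-q,\,m_d-\bar r\rangle.$$
Put $n=\|h^-\|_1$. Then $\|h^+\|_1=1+n$, so $h-\psi=n\psi-h^-$. Both $\langle n\psi,\mu\rangle$ and $\langle h^-,\mu\rangle$ lie in $[0,n]$. □

The logarithmic mean enters through a scalar inequality. Let $\phi(t)=t\ln t-t+1$.

**Lemma 2.** *For $\rho,\tau\ge0$, put $a=\phi(\rho)$ and $b=\phi(\tau)$. Then*
$$(1-\rho)(\tau-1)\le\min\{a+b,\ 3\mathcal L(a,b)\}.$$

*Proof.* The left side is symmetric, and is positive only when $\rho$ and $\tau$ lie on opposite sides of 1. So let $\rho=1-x$ and $\tau=1+y$, with $0<x\le1$ and $y>0$. The series $a=\sum_{n\ge2}x^n/(n(n-1))$ gives
$$x^2/2\le e^x-1-x\le a\le1.$$
Young's inequality gives $sy\le b+e^s-1-s$ for every $s$. Taking $s=x$ proves the first bound.

For the second, put $w=\ln(b/a)$. If $w\ge1/2$, take $s=wx$:
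$$wxy\le b+x^2(e^w-1-w)\le3b-2a-2aw\le3(b-a).$$
If $w<1/2$, then $b<\sqrt e<\phi(4)$, so $y<3$. The standard bound $b\ge y^2/(2+2y/3)$ now gives $b\ge y^2/4$. Thus $xy\le\sqrt{8ab}\le3\mathcal L(a,b)$. □

Whenever $q_f>0$, define
$$X_f=\sum_d\Big(1-\frac{\pi_{d,f}(\theta_d)}{q_f}\Big),\qquad\text{so that}\qquad h_f=q_f\Big(1-\frac{X_f}\Lambda\Big).$$
If $q_f=0$, then $h_f=0$.

**Lemma 3.** *Let $\pi$ be any deterministic policy, let $P$ be $\gamma$-dependent, and let $P(B)=\beta>0$. With $a=\ln(1/q_f)$ and $b=\gamma\ln(1/\beta)$,*
$$E[X_f\mid B]\le\min\{a+b,\ 3\mathcal L(a,b)\}.$$

*Proof.* Let $\tau_d=\pi_{d,f}/q_f$. This is the density, with respect to $P_d$, of the $d$-th marginal of $P_\times(\cdot\mid\pi=e_f)$. Let $\rho_d$ be the corresponding density for $P(\cdot\mid B)$. Applying (1) to $P_\times$ with constant 1, and to $P$ with constant $\gamma$, gives
$$\sum_dE\phi(\tau_d)\le a,\qquad\sum_dE\phi(\rho_d)\le b.$$
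Since $E\tau_d=1$,
$$E[X_f\mid B]=\sum_dE[\rho_d(1-\tau_d)]=\sum_dE[(1-\rho_d)(\tau_d-1)].$$
Apply Lemma 2. For the second bound, concavity and homogeneity move the sum and the expectation inside $\mathcal L$. □

**Theorem 1.** *Project-and-Shrink has the following guarantees.*

*(a) For independent dimensions, $|R-V_\Lambda|\le Ke^{-\Lambda-1}/\Lambda$.*

*(b) For $\gamma$-dependent dimensions, $|R-V_\Lambda|\le\epsilon$ whenever $\epsilon\le1/e$ and $\Lambda\ge3\mathcal L(\kappa,\gamma\lambda)$.*

*(c) In every environment, $R=V_\Lambda$ whenever $\Lambda\ge D$.*

*Proof.* We bound $E\|h^-\|_1$ for an arbitrary deterministic $\pi$ and apply Lemma 1. Let $B_f=\{h_f<0\}$ have probability $\beta_f$. Only indices with $\beta_f>0$ contribute, and for these
$$Eh_f^-=q_f\beta_f\big(E[X_f\mid B_f]/\Lambda-1\big).\tag{4}$$

(a) Put $u=q_f\beta_f$. By Lemma 3, (4) is at most $u(\ln(1/u)-\Lambda)/\Lambda$. The maximum over $u$ is $e^{-\Lambda-1}/\Lambda$.

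(b) Put $t=\max\{\ln(1/q_f)/\kappa,\ \ln(1/\beta_f)/\lambda\}$. By Lemma 3, (4) is at most $q_f\beta_f(t-1)$. We use
$$(t-1)e^{-ct}\le e^{-c-1}\qquad(c\ge1).\tag{5}$$
If the first entry attains the maximum, then $q_f=e^{-\kappa t}$ and (4) is at most $\epsilon/(eK)$. Otherwise $\beta_f=e^{-\lambda t}$ and (4) is at most $q_f\epsilon/e$. The sum over $f$ is at most $2\epsilon/e$.

(c) Here $h=(1-D/\Lambda)q+\Lambda^{-1}\sum_d\pi_d$ is nonnegative. □

For illustration, let the contexts be independent fair signs, and let the reward difference of two predictors have tables $a\theta_d$. The most relevant dimension gains $a/2$ over $R_0$. By Khintchine's inequality, Project-and-Shrink gains at least $a\sqrt{D/8}/\ln(2/\epsilon)-\epsilon$. In general both guarantees can be computed from the tables, so a system can always use the better one.

### C. Optimality of the discount

The lower bounds rest on a second property of the logarithmic mean.

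**Lemma 4.** *If $\mathcal L(a,b)\ge1$, then $e^{-a}+e^{-b}\le1$.*

*Proof.* For $0<p\le1/2$, put $x=-\ln p$ and $y=-\ln(1-p)$. The function $-p\ln p+(1-p)\ln(1-p)$ is concave on $[0,1/2]$ and vanishes at both endpoints. Hence $xe^{-x}\ge ye^{-y}$. For $p<1/2$ this says $\mathcal L(x,y)\le1$. Continuity and symmetry extend that bound to all $p\in(0,1)$.

If $e^{-a}+e^{-b}>1$, choose $p\in(1-e^{-b},e^{-a})$. Then $a<x$ and $b<y$, so $\mathcal L(a,b)<1$. □

We use the following construction twice. Take independent Bernoulli($p$) bits $\xi_{f,i}$, for $f\le K$ and $i\le j$, and put
$$s_f=\prod_{i\le j}\xi_{f,i},\qquad\delta=Es_f=p^j .\tag{6}$$
Each vector $(\xi_{f,i})_{f\le K}$ is displayed by $\gamma$ context dimensions. This uses $J=\gamma j$ dimensions, and any others are constant. The law is $\gamma$-dependent. In a dimension displaying index $i$, the table of $s_f$ is $\delta\xi_{f,i}/p$.

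**Theorem 2.** *For $\epsilon\le(4\gamma)^{-3}$,*
$$\tfrac1{12}\min\{D,\mathcal L(\kappa,\gamma\lambda)\}\ \le\ \Lambda^*(\epsilon,K,D,\gamma)\ \le\ 3\min\{D,\mathcal L(\kappa,\gamma\lambda)\}.$$
*Moreover, if $\epsilon\to0$ and $\ln K=o(\lambda)$, then*
$$\sup_D\Lambda^*(\epsilon,K,D,1)=(1+o(1))\ln(1/\epsilon).$$

*Proof.* The upper bounds follow from Theorem 1, whose part (a) used independence only through (1) with $\gamma=1$. For the lower bounds it suffices to make $V_\Lambda>1+\epsilon$, since no reward exceeds 1.

(1) Let $J_0=\min\{D,\mathcal L(\kappa,\gamma\lambda)/3\}$. Use (6) with
$$j=\max\{1,\lfloor J_0/\gamma\rfloor\},\qquad p=\epsilon^{1/(3j)}.$$
Then $J_0/2\le J\le D$ and $\delta=\epsilon^{1/3}$. Set $\mu_1=1$ and $\mu_f=1-s_f$ for $f\ge2$.

Under $P_\times$, all $J$ displayed bits of predictor $f$ vanish with probability $u=(1-p)^J$, independently over $f$. We claim that $Ku\ge\epsilon^{1/3}$. If $J_0<\gamma$, then $u\ge1-\gamma p\ge3/4$. Otherwise $J\le J_0$, and Lemma 4 applied to $\kappa/(3J)$ and $\gamma\lambda/(3J)$ gives $u\ge e^{-\kappa/3}$. The claim follows in both cases.

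When those bits vanish and $\Lambda\le J/2$, we have $\mu_f^\Lambda=1-\delta+\delta J/\Lambda\ge1+\delta$. Also $\mu_1^\Lambda=1$ everywhere. Therefore
$$V_\Lambda-1\ge\delta\big(1-(1-u)^{K-1}\big)\ge\tfrac\delta3\min\{1,Ku\}\ge\tfrac13\epsilon^{2/3}>\epsilon .$$
Thus $\Lambda^*\ge J/2\ge J_0/4$.

(2) For the asymptotic statement, take independent fair signs and put $Z=D^{-1/2}\sum_d\theta_d$. Fix $t>1$, let $s=1\{Z>t\}$, and set $\mu_1=1$ and $\mu_f=1-s$ for $f\ge2$. By symmetry,
$$\mu_2^\Lambda=1-Es-Z\,E[sZ]/\Lambda .$$
Since $E[sZ]\ge tEs$, every $\Lambda\le t^2$ satisfies
$$V_\Lambda-1\ge P(Z>t)\,P(Z<-t-1)/t .$$
By the central limit theorem, the limit of the right side as $D\to\infty$ is $e^{-(1+o(1))t^2}$ for large $t$. It exceeds $\epsilon$ for a suitable $t^2=(1-o(1))\lambda$. □

With arbitrary dependence, $\gamma=D$, the construction has $J=D$. Hence $D/2\le\Lambda^*\le D$ for $\epsilon\le(4D)^{-3}$. Unknown interactions alone cost a logarithm, while unrestricted dependence costs a factor of order $D$.

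### D. The price of safety

We next ask how much a safe rule must give up when the rewards happen to be additive. Consider environments with independent dimensions and tied predictors. Let $c^*$ be the supremum of those $c$ for which some table rule is $\epsilon$-safe on this class and earns
$$R\ge R_0+c\,(V-R_0)-\epsilon$$
in each of its additive environments.

**Theorem 3.** *If $\epsilon\le1/64$ and $\ln K\le1/(2\sqrt\epsilon)$, then*
$$\tfrac1{15}\ \le\ c^*\cdot\min\{D,\ \mathcal L(\ln K,\lambda)\}\ \le\ 28 .$$

*Proof.* (1) Theorem 1(c) gives $c^*\ge1/D$. Now take
$$\Lambda=15\mathcal L(\ln K,\lambda)\ge6\mathcal L(1+\ln K,\lambda).$$
In (3), replace the leading term $q$ by the probability vector $b_f=(q_f+1/K)/2$. Because the predictors are tied, Lemma 1 is unchanged. If $q_f=0$, then $h_f>0$. Otherwise $h_f=b_f-q_fX_f/\Lambda$.

We have $q_f\le2b_f$ and
$$q_f\ln(1/q_f)\le q_f\ln K+1/K\le2b_f(1+\ln K).$$
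Let $B_f=\{h_f<0\}$ have probability $e^{-\lambda t}>0$. Lemma 3 and homogeneity give
$$q_fE[X_f\mid B_f]\le6b_f\,\mathcal L(1+\ln K,\lambda t)\le b_f\Lambda\max\{1,t\}.$$
By (5), $Eh_f^-\le b_f\epsilon$. Hence $R\ge R_0+(V_1-R_0)/\Lambda-\epsilon$ throughout the class, which proves the left inequality.

(2) Use (6) with $\gamma=1$, $j=\lfloor\min\{D,\mathcal L(\ln K,\lambda/2)\}\rfloor$ and $p=\epsilon^{1/(2j)}$. The assumptions give $j\ge1$, $\delta=\sqrt\epsilon$ and $\delta j\le1/2$. Lemma 4 gives $(1-p)^j\ge1/K$.

Let $Y_f=\sum_i(1-\xi_{f,i}/p)$ and $a_f=\delta(1-Y_f)$. The function $a_f$ is additive and has the same tables as $s_f$. It lies between $-\delta j$ and $\delta j/p$. The latter is at most $2\delta j\le1$ if $p\ge1/2$, and at most $j2^{1-j}\le1$ otherwise. Consequently
$$\mu_f=\tfrac12-\tfrac16a_f,\qquad\mu'_f=\tfrac12-\tfrac16(2s_f-a_f)$$
define valid tied environments with identical tables, and the first is additive.

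For any policy, the gains over $R_0$ in these two environments sum to $\frac13(\delta-E\langle\psi,s\rangle)\le\delta/3$. Safety in the second environment therefore limits the gain in the first to $\delta/3+\epsilon$.

In the first environment, an oracle can select some $f\ge2$ with $Y_f=j$ when one exists, and predictor 1 otherwise. Such an $f$ exists with probability at least $1-(1-1/K)^{K-1}\ge1/2$, independently of the centered variable $Y_1$. So $V-R_0\ge\delta j/12$. It follows that
$$c^*\le\frac{12(\delta/3+2\epsilon)}{\delta j}\le\frac7j .$$
Finally, $j\ge\frac14\min\{D,\mathcal L(\ln K,\lambda)\}$. □

## V. Extensions

### A. Tables over several dimensions

Sets of $k$ relevant dimensions are also considered in [1]. Suppose that the dimensions are independent and that the tables $E[\mu\mid\theta_S]$ are known for all $|S|\le k$.

Let $E_d$ average over coordinate $d$. The orthogonal Hoeffding components of a function $g$ are
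$$g_S=\prod_{d\in S}(I-E_d)\prod_{d\notin S}E_d\,g,\qquad g^{=j}=\sum_{|S|=j}g_S .$$
Define the noise operator and its truncation by
$$T_z=\prod_d\big((1-z)E_d+zI\big),\qquad T_zg=\sum_jz^jg^{=j},\qquad T_z^{\le k}g=\sum_{j\le k}z^jg^{=j}.$$

The tables determine $\mu^\Lambda=T^{\le k}_{1/\Lambda}\mu$, which agrees with (2) for $k=1$. Define $V_\Lambda$ and $\pi$ from it as before, and run the algorithm with $h=T^{\le k}_{1/\Lambda}\pi$. The operator is self-adjoint and preserves constants, so Lemma 1 still holds. It remains to show that it nearly preserves positivity.

Fix $\ell\ge2$. We use Pinelis's inequality [18, Thm. 4.1]: there is an absolute constant $C_*\ge1$ such that Hilbert-space-valued martingale differences $\Delta_i$ satisfy
$$E\Big\|\sum_i\Delta_i\Big\|^\ell\le C_*^\ell\Big[\ell^{\ell/2}E\Big(\sum_iE\big[\|\Delta_i\|^2\mid\mathcal F_{i-1}\big]\Big)^{\ell/2}+\ell^\ell\sum_iE\|\Delta_i\|^\ell\Big].\tag{7}$$

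**Lemma 5.** *Let $g=g^{=j}$ be Hilbert-space-valued, and put $v_U(g)^2=\sum_{S\supseteq U}E[\|g_S\|^2\mid\theta_U]$. With $C_0=2C_*$,*
$$E\|g\|^\ell\le C_0^{j\ell}\sum_{|U|\le j}\ell^{\ell(j+|U|)/2}\,E\,v_U(g)^\ell .$$

*Proof.* We use induction on $j$, the case $j=0$ being trivial. Apply (7) to $\Delta_i=\sum_{\max S=i}g_S$.

The sum of conditional variances is $\|G(\theta)\|^2$, where $G(\theta)=(\Delta_i(\theta_{<i},\cdot))_i$ takes values in the direct sum of the spaces $L^2(P_i)$ of Hilbert-space-valued functions. We have $G=G^{=j-1}$ and $v_U(G)\le v_U(g)$.

For fixed $\theta_i$, the function $\Delta_i$ has pure level $j-1$ in $\theta_{<i}$, and $v_U(\Delta_i)\le v_{U\cup\{i\}}(g)$. Each nonempty set arises exactly once as $U\cup\{i\}$ with $U\subseteq\{1,\dots,i-1\}$.

By induction, each of the two terms inside the bracket in (7) is at most $C_0^{(j-1)\ell}$ times the sum in the statement. Since $2C_*^\ell\le C_0^\ell$, the claim follows. □

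Call a function $\nu$ *spread* if $0\le\nu\le e^{2\ell}$ and $E[\nu\mid\theta_S]\le2^{|S|}$ for all $S$, including $S=\emptyset$. Averaging over coordinates preserves this property. So does fixing $i$ coordinates and dividing by $2^i$.

**Lemma 6.** *With $C_1=2e^4C_0$, every spread $\nu$ satisfies $\|\nu^{=j}\|_2\le(C_1\sqrt\ell)^j$ for all $j$.*

*Proof.* We again use induction, starting from $E\nu\le1$. Let $j\ge1$, $g=\nu^{=j}$ and $x=\|g\|_2$. Suppose that $x>(C_1\sqrt\ell)^j$.

Fix $U\ne\emptyset$ and a value of $\theta_U$. Then $v_U(g)$ is the $L^2$ norm of level $j-|U|$ of $\prod_{d\in U}(I-E_d)\nu$, viewed as a function of the other coordinates. Expanding the product writes this function as a combination of spread functions, with absolute coefficients summing to $3^{|U|}$. By induction,
$$v_U(g)\le M_U:=3^{|U|}(C_1\sqrt\ell)^{j-|U|}.$$
Since $M_U\ge1$, we have $v_U(g)^\ell\le M_U^\ell\,v_U(g)^2$. Moreover,
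$$\ell^{(j+|U|)/2}M_U\le(C_1\ell)^j\le\ell^{j/2}x,\qquad\sum_UE\,v_U(g)^2=2^jx^2 .$$
Also $v_\emptyset(g)=x$ and $x^2\le E\nu^2\le e^{2\ell}$. Lemma 5 therefore gives
$$\|g\|_\ell\le(C_0\sqrt\ell)^j\,x\,(1+2^jx^2)^{1/\ell}\le e^2(2C_0\sqrt\ell)^jx .$$
By Hölder's inequality, $x^2=E[\nu g]\le(E[\nu|g|^\ell])^{1/\ell}\le e^2\|g\|_\ell$. Hence $x\le(C_1\sqrt\ell)^j$, a contradiction. □

**Lemma 7.** *There is an absolute constant $C\ge1$ such that, for every $k$, every event $A$ and every $0<z\le1/(C\ell)$,*
$$E\big(T_z^{\le k}1_A\big)^-\le2e^{-\ell}.$$

*Proof.* It suffices to prove $E[1_B\,T_z^{\le k}1_A]\ge-2e^{-\ell}$ for every event $B$.

(1) We first decompose $A$. While its remaining part $A'$ has probability at least $e^{-2\ell}$, choose $(S,y)$ maximizing $2^{-|S|}P(A'\mid\theta_S=y)$, and remove the piece $A'\cap\{\theta_S=y\}$.

Comparison with $S=\emptyset$ gives $P(A'\mid\theta_S=y)\ge2^{|S|}e^{-2\ell}$, so $|S|\le3\ell$. The indicator of the piece, normalized to have mean one, is
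$$u(\theta)=\nu(\theta_{S^c})\prod_{d\in S}\frac{1\{\theta_d=y_d\}}{P_d(y_d)} .$$
Here $E\nu=1$ and $\nu\le e^{2\ell}$, and maximality of $(S,y)$ shows that $\nu$ is spread.

Decompose $B$ in the same way. The two remainders have $L^2$ norm at most $e^{-\ell}$, and $T_z^{\le k}$ is an $L^2$ contraction. They therefore contribute at least $-2e^{-\ell}$. We show that each pair of pieces contributes a nonnegative amount.

(2) Let $u,u'$ be two pieces, with data $(S,y,\nu)$ and $(S',y',\nu')$. Put $n=|S\cup S'|\le6\ell$. Expanding the factors of $T_z$ indexed by $S\cup S'$ gives the polynomial identity
$$E[u'\,T_zu]=\sum_{W\subseteq S\cap S'}c_W\,z^{|W|}Q_W(z),\tag{8}$$
where
$$c_W=\prod_{d\in W}\frac{1\{y_d=y'_d\}}{P_d(y_d)}\ge0,\qquad Q_W(z)=\sum_{U\subseteq S\triangle S'}z^{|U|}(1-z)^{n-|W|-|U|}\,E[\nu'_U\,T_z\nu_U].$$
The function $\nu_U$ is obtained from $\nu$ by fixing the coordinates in $U\cap S'$ to $y'$ and averaging over the other coordinates in $S'\setminus S$. The function $\nu'_U$ is defined symmetrically.

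By Lemma 6 and Cauchy–Schwarz, the coefficient of $z^j$ in $E[\nu_U'T_z\nu_U]$ is at most $2^{|U|}(C_1^2\ell)^j$ in absolute value. Thus, for $C$ large enough, the absolute values of the terms of $Q_W(z)$ sum to at most
$$\frac{(1+z)^n(1+2z)^n}{1-C_1^2\ell z}\le\frac{e^{18/C}}{1-C_1^2/C}\le2 .$$
The constant term of $Q_W$ is 1, so every truncation of $Q_W$ is nonnegative at $z$. The truncation of (8) at degree $k$, which is $E[u'\,T_z^{\le k}u]$, is a nonnegative combination of these truncations. □

Rare cells can make the numbers $c_W$ arbitrarily large. The proof uses only their sign, which is why the cell probabilities do not enter the bound.

**Theorem 4.** *Let the dimensions be independent and let $\epsilon\le1/e$.*

*(a) For all $k$, $D$ and $K$, Project-and-Shrink with $\Lambda\ge C\ln(2K/\epsilon)$ satisfies $|R-V_\Lambda|\le\epsilon$.*

*(b) For fixed $k$ and sufficiently small $\epsilon$, there is an environment in which no policy earns $V_\Lambda-\epsilon$ for any $\Lambda\le\frac13\ln(1/\epsilon)$.*

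*Proof.* (a) Apply Lemma 7 with $\ell=\ln(2K/\epsilon)$ to each event $\{\pi=e_f\}$, and use Lemma 1.

(b) Let $j=\lceil2\lambda/3\rceil$ and $z=2/j$. Choose $\eta\in(0,1)$ so that $w:=(1-\eta)z$ equals $30k\eta$. Take $k-1$ bits of mean $\eta$ and $j$ fair bits, and let $s$ be their product. Set $\mu_1=1$ and $\mu_f=1-s$ for $f\ge2$.

At the context where the first $k-1$ bits are one and the others are zero,
$$T_zs=2^{-j}(\eta+w)^{k-1}(1-z)^j .$$
Truncate at degree $k$, counting $w$ as degree one. Apart from the factor $2^{-j}$, the terms containing $w^{k-1}$ contribute $w^{k-1}(1-jz)=-w^{k-1}$. The others contribute at most
$$\big((\eta+w)^{k-1}-w^{k-1}\big)(1+z)^j\le(e^{1/30}-1)e^2w^{k-1}\le\tfrac12w^{k-1}.$$
This context has probability $\eta^{k-1}2^{-j}$, so
$$V_{j/2}-1\ge\tfrac12(\eta w)^{k-1}4^{-j}.$$
For fixed $k$, both $\eta$ and $w$ are of order $1/j$. Since $\frac23\ln4<1$, the right side exceeds $\epsilon$ for small $\epsilon$.

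Finally, $V_\Lambda$ is nonincreasing in $\Lambda$. Indeed, for $\Lambda'\ge\Lambda$ we have $\mu^{\Lambda'}=T_{\Lambda/\Lambda'}\mu^\Lambda$, and Jensen's inequality applies. □

### B. Learning the tables online

Return to $k=1$ and independent dimensions, each with at most $M$ cells. Suppose that the pairs $(\theta^t,r^t)$ are i.i.d., where $r^t\in[0,1]^K$ is observed after the selection and has conditional mean $\mu(\theta^t)$. In each slot, run Project-and-Shrink on the empirical tables, filling unseen cells with the overall sample mean. The first selection is arbitrary.

**Proposition 1.** *For $T\ge2$ and $\Lambda=\ln(KT)$, the expected total reward is at least*
$$TV_\Lambda-2-15D^2\sqrt{T\,(M\ln K+\ln3D)} .$$

*Proof.* Use hats for empirical quantities after $n$ samples. Let $\eta$ be the largest of the distances $\mathrm{TV}(P_d,\hat P_d)$ and the deviations $|(E-\hat E)\langle w(\theta_d),r\rangle|$, over all $d$ and all policies $w$ depending on one coordinate. Hoeffding's maximal inequality gives $E\eta\le\sqrt{\ln(3DK^M)/(2n)}$.

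A function of the form (3) is a combination of such policies, with absolute coefficients summing to at most $3D$. Let $h^\circ$ be (3) for the true greedy policy $\pi$, with averages taken under $\hat P_\times$. Since $\mathrm{TV}(P,\hat P_\times)\le D\eta$, we have $|\langle h^\circ-h,\mu\rangle|\le3D^2\eta$.

Lemma 1 for the empirical law gives $\hat E\langle\hat h,r\rangle\ge\hat E\langle h^\circ,r\rangle$, because $\hat\pi$ is greedy for the empirical model. Hence
$$E\langle\hat h,\mu\rangle\ge V_\Lambda-6D\eta-3D^2\eta .$$
The proof of Theorem 1(a) bounds the mean of $\|\hat h^-\|_1$ under $\hat P_\times$ by $1/T$. As $\|\hat h^-\|_1\le D$, its mean under $P$ is at most $1/T+D^2\eta$.

The next slot therefore loses at most $1/T+10D^2\eta$ against $V_\Lambda$. The first slot loses at most $V_\Lambda\le1+1/T$. Summing over $n$ proves the bound. □

For continuous contexts satisfying the Hölder condition of [1] with constants $L$ and $\alpha$, using $M$ equal cells changes $V_\Lambda$ by at most $DLM^{-\alpha}$. Taking $M$ of order $T^{1/(1+2\alpha)}$ gives regret of order $T^{(1+\alpha)/(1+2\alpha)}$ against $V_\Lambda$, with a prefactor polynomial in $D$.

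## VI. Conclusions

Separate context tables can be combined safely with no assumption on how the dimensions interact in the rewards. Under independence a discount of $\ln(K/\epsilon)$ suffices, however many dimensions there are, and for fixed $K$ it is asymptotically necessary. A logarithmic mean governs both the effect of dependence and the price of safety, and a logarithmic discount continues to suffice for higher-order tables.

These statements are sharp in the worst case, and particular tables may permit a smaller discount. We have not evaluated the rule on traffic data. For higher-order tables, the exact dependence on $K$ and the case of dependent dimensions remain open.
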